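# The gain margin of Funnel MPC for scalar nonlinear systems with relative degree two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel MPC is a Model Predictive Control scheme whose stage cost imitates the model-free funnel controller. Its guarantees, however, rest on an exact model or on an additional feedback controller. We determine how wrong the model may be in the scheme with a derivative funnel and a positive input weight, for scalar systems with relative degree two and stable internal dynamics. If the high-frequency gain of the plant exceeds $3/8$ times that of the model, then the tracking error and its derivative remain in their funnels, provided the input bound is large enough and the time shift small enough. This holds for any drift, any bounded disturbance and any prediction horizon. If the gain ratio is below $3/8$, then there are initial data inside the funnels for which no input bound and no time shift work. Raising the error penalty to the power $\alpha\in[1,2]$ moves the threshold to $3(2-\alpha)/8$. For $\alpha=2$, the instantaneous scheme without input bound, designed for a double integrator, is itself a model-free funnel controller for all such plants with positive gain.

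## 1. Introduction

Model Predictive Control (MPC) computes its input by repeatedly solving an Optimal Control Problem (OCP) for a model of the plant, see Grüne and Pannek (2017). Since the model is never exact, one would like to know how much mismatch is corrected by re-optimization alone. Results on *inherent robustness* concern sufficiently small perturbations, see e.g. Yu et al. (2014). Under state constraints, even arbitrarily small ones can be harmful (Grimm et al., 2004).

Funnel MPC (FMPC) was introduced by Berger et al. (2020) for tracking within prescribed error bounds. Its stage cost has a pole at the boundary of a performance funnel. Berger et al. (2022) proved that this pole alone ensures initial and recursive feasibility for relative degree one. Dennstädt (2022) treated scalar systems with relative degree two by adding a funnel for the derivative of the error. Berger and Dennstädt (2024) reached arbitrary relative degree with auxiliary error variables. These feasibility results assume that model and plant coincide.

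Funnel control (Ilchmann et al., 2002), on which the stage cost is patterned, needs no model. This is also true of the controller of Hackl et al. (2013), from which the derivative funnel is taken. To regain this robustness, Berger et al. (2024) and Dennstädt (2026, Ch. 3) run a funnel controller in parallel to FMPC. Their *robust funnel MPC* covers large classes of multivariable plants, but the applied input is no longer the solution of the OCP.

We ask whether the scheme of Dennstädt (2022) already inherits the robustness of the controller it imitates. The answer depends only on the ratio $\kappa$ of the high-frequency gains of plant and model. For a positive input weight, a large input bound and a small time shift, any mismatch with $\kappa>3/8$ is tolerated, and the constant $3/8$ cannot be lowered. If the error penalty is squared, every $\kappa>0$ is tolerated.

The classical counterpart is the gain margin $(1/2,\infty)$ for the *stability* of optimal regulators, see Kalman (1964), Glad (1984) and, for MPC, Magni and Sepulchre (1997). Inverse optimality and margins of safety filters are studied in Krstic (2024), arXiv:2510.26397 and Mousavi et al. (2026). The constant $1/2$ comes from using the value function as a Lyapunov function. Our threshold lies below it and is obtained from the asymptotics of optimal trajectories at the funnel boundary.

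**Notation:** $\mathbb R_{\ge0}:=[0,\infty)$ and $s^\pm:=\max\{\pm s,0\}$. $L^\infty$ and $W^{k,\infty}$ are the usual Lebesgue and Sobolev spaces. Differential equations are understood in the sense of Carathéodory.

## 2. System class and control objective

### 2.1 System class

Both model and plant are scalar systems with relative degree two in Byrnes–Isidori form. The *model* is

$$\ddot y=p(y,\dot y,\eta)+\gamma(y,\dot y,\eta)u,\qquad \dot\eta=q(y,\dot y,\eta),\tag{1}$$

with $\eta\in\mathbb R^l$. The *plant* is

$$\ddot y=\tilde p(y,\dot y,\xi)+\tilde\gamma(y,\dot y,\xi)u+w(t),\qquad \dot\xi=\tilde q(y,\dot y,\xi),\tag{2}$$

with $\xi\in\mathbb R^k$ and a disturbance $w\in L^\infty(\mathbb R_{\ge0},\mathbb R)$. The functions $p,\gamma,q,\tilde p,\tilde\gamma,\tilde q$ are continuously differentiable, and $\gamma,\tilde\gamma>0$.

Both internal dynamics are *bounded-input, bounded-state* (BIBS). That is, for each $c_0$ there is $c_1$ such that the internal state exists globally and is bounded by $c_1$ whenever its initial value and the signal substituted for $(y,\dot y)$ are bounded by $c_0$.

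The model is initialized with the measured $(y,\dot y)$ and with $\eta=\pi(\xi)$, where $\pi:\mathbb R^k\to\mathbb R^l$ is continuous. A constant $\pi$ means that no internal state is measured, and $\pi=\mathrm{id}$ means full state measurement. The *gain ratio* is

$$\kappa(y,\dot y,\xi):=\frac{\tilde\gamma(y,\dot y,\xi)}{\gamma(y,\dot y,\pi(\xi))}.$$

No relation between $(p,q)$ and $(\tilde p,\tilde q)$ is assumed.

### 2.2 Control objective

Let $y_{\rm ref}\in W^{2,\infty}(\mathbb R_{\ge0},\mathbb R)$ and $e:=y-y_{\rm ref}$. As in Dennstädt (2022), the funnel boundaries $\psi=(\psi_0,\psi_1)$ belong to the class $\mathcal G^1$, defined by

$$\psi_i\in W^{2,\infty}(\mathbb R_{\ge0},\mathbb R),\qquad \inf\psi_i>0,\qquad \psi_1+\dot\psi_0\ge\varepsilon\ \text{ for some }\varepsilon>0.\tag{3}$$

The objective is to keep the state of the *plant* in

$$\mathcal D_t:=\{(y,\dot y,\xi)\ :\ |y-y_{\rm ref}(t)|<\psi_0(t),\ |\dot y-\dot y_{\rm ref}(t)|<\psi_1(t)\}.$$

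The size of $\kappa$ will matter only where the error touches its funnel boundary tangentially. We therefore let $\mathcal T\subset\mathbb R^2$ be the closure of

$$\{(y_{\rm ref}(t),\dot y_{\rm ref}(t))\pm(\psi_0(t),\dot\psi_0(t))\ :\ t\ge0\}.$$

## 3. Funnel MPC

For $\alpha\in[1,2]$ put $W(x):=(1-x^2)^{-\alpha}$ and $Z(z):=(1-z^2)^{-1}$ on $(-1,1)$, with value $\infty$ elsewhere. For $\lambda_u>0$ the stage cost is

$$\ell(t,e,\dot e,u):=W\big(e/\psi_0(t)\big)+Z\big(\dot e/\psi_1(t)\big)+\lambda_u u^2 .$$

Inside the funnels, $\alpha=1$ gives the cost of Dennstädt (2022). Under a bounded input the arguments of $W$ and $Z$ are Lipschitz, so reaching a boundary already has infinite cost.

**Algorithm 1 (FMPC).**

**Given:** model (1), plant (2), $y_{\rm ref}$, $\psi$, a bound $M>0$, and an initial state in $\mathcal D_{t^0}$.

**Set** a horizon $T>0$, a time shift $\delta\in(0,T)$, and $\hat t:=t^0$.

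**Steps:**

(a) Initialize the model at time $\hat t$ with $(y(\hat t),\dot y(\hat t),\pi(\xi(\hat t)))$.

(b) Compute a finite-cost solution $u^\star$ of the OCP

$$\text{minimize}\ \int_{\hat t}^{\hat t+T}\ell(t,e,\dot e,u)\,dt\quad\text{subject to (1) and }\|u\|_\infty\le M.\tag{4}$$

(c) Apply $u^\star$ to the plant on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$, and return to (a).

Solutions of (4) need not be unique, and any sequence of choices is called a *run*. A run is *successful* if (4) is solvable at every $\hat t\in t^0+\delta\mathbb N_0$ and the state of the plant lies in $\mathcal D_t$ for all $t\ge t^0$.

## 4. Main result

**Theorem 2.** *Consider a model (1) and a plant (2) as in Section 2.1. Let $\psi\in\mathcal G^1$, $y_{\rm ref}\in W^{2,\infty}$, $T>0$, $\lambda_u>0$, $\alpha\in[1,2]$, and*

$$\kappa_\alpha:=\tfrac38(2-\alpha).$$

*(i) Suppose $\kappa>\kappa_\alpha$ on $\mathcal T\times\mathbb R^k$. For every $t^0\geq 0$ and every compact $B\subset\mathcal D_{t^0}$ there are $M_0,\delta_0,\rho_0>0$ such that, for all $M\ge M_0$ and $\delta\le\delta_0$, every run starting in $B$ is successful and satisfies*

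$$|u|\le M_0,\qquad |e|\le(1-\rho_0)\psi_0,\qquad |\dot e|\le(1-\rho_0)\psi_1 .$$

*(ii) Suppose that, for some $t^0\ge0$ with $\dot\psi_0(t^0)<\psi_1(t^0)$ and some $\xi^0$,*

$$\kappa^0:=\kappa\big(y_{\rm ref}(t^0)+\psi_0(t^0),\ \dot y_{\rm ref}(t^0)+\dot\psi_0(t^0),\ \xi^0\big)<\kappa_\alpha .$$

*Then there is a non-empty open subset of $\mathcal D_{t^0}$ from which no run is successful, for any $M>0$ and any $\delta\in(0,T)$.*

Times with $\dot\psi_0(t^0)<\psi_1(t^0)$ always exist because $\psi_0$ is bounded. The constants $M_0$ and $\delta_0$ depend on the plant. This dependence disappears for the instantaneous scheme without input bound.

**Corollary 3.** *Let $\psi,y_{\rm ref},T,\lambda_u,\alpha$ be as in Theorem 2 and let the model be $\ddot y=u$. For data $(\hat t,y,\dot y)$ inside the funnels, problem (4) without the bound $M$ has a unique solution $u^\star\in L^\infty$. It is continuous, and $\mu_\alpha(\hat t,y,\dot y):=u^\star(\hat t)$ defines a continuous feedback.*

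*For $\alpha=2$, every plant (2) and every initial state in $\mathcal D_{t^0}$, all maximal solutions under $u=\mu_2(t,y,\dot y)$ are global, have bounded input, and keep $e$ and $\dot e$ uniformly away from their funnel boundaries. For each $\alpha\in[1,2)$ this statement is false.*

The proofs require four lemmas on the OCP.

### 4.1 The optimal control problem

Rescaling $u$ leaves $\kappa$ unchanged, so let $\lambda_u=1/2$. We may also assume $\varepsilon\le\inf\psi_1$. Write

$$x:=e/\psi_0,\qquad z:=\dot e/\psi_1,\qquad d:=1-x,\qquad v:=\dot x,\qquad g:=\gamma/\psi_0 .$$

Thus $d$ is the normalized distance to the upper boundary and $v$ is the speed of approach.

Fix a compact set $\mathcal N\subset\mathbb R^l$ and consider initial data inside the funnels with $\eta(\hat t)\in\mathcal N$. We shift time so that $\hat t=0$. Changing the signs of $y,u,y_{\rm ref}$ if necessary, we assume $x(0)\ge0$. The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line and are independent of $\hat t$ and the initial data.

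Call $e\in W^{2,\infty}([0,T])$ *admissible* if it has the given initial values and $|x|,|z|<1$ on $[0,T]$. Through (1), admissible errors correspond exactly to bounded inputs of finite cost $J(e)$. They form a convex set. By BIBS, the associated states stay in a fixed compact set. Hence $c\le\gamma\le C$, $|v|\le C$, and

$$\psi_1z=\psi_0v+\dot\psi_0x,\qquad \dot v=gu+O(1),\qquad \dot z=\gamma u/\psi_1+O(1).\tag{5}$$

Let $d_0:=d(0)\in(0,1]$, $v_0:=v(0)$ and $\sigma:=1-|z(0)|$. With $\beta:=(2-\alpha)/4$, define scales of speed, time and acceleration by

$$\nu:=v_0^++d_0^{\beta},\qquad \tau:=d_0/\nu,\qquad a:=\nu/\tau=\nu^2/d_0 .$$

They satisfy

$$\nu\le C,\qquad \nu^4\ge d_0,\qquad a^2\ge d_0^{-\alpha}\ge1,\qquad a\ge\nu^{-2},\qquad \nu a\ge1.\tag{6}$$

Finally, let $h(s):=\min\{s^{2/3},s^{1/3}\}$ and $\chi(t):=\min\{1,\nu h(t/\tau)\}$. By (6), $\nu h(t/\tau)$ is at least $t$ for $t\le\tau$ and at least $t^{1/3}$ for $t\ge\tau$. On $[0,T]$ we have

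$$\nu h(t/\tau)\ge ct,\qquad \chi(t)\ge c\nu\min\{1,t/\tau\}^{2/3},\qquad d_0+t\chi(t)\ge c(d_0+\nu t).\tag{7}$$

**Lemma 4.** *There is an admissible $\bar e$ with*

$$J(\bar e)\le C\nu a,\qquad 1-|\bar x|\ge c(d_0+t\chi),\qquad 1-|\bar z|\ge c(\sigma+\chi).$$

*Proof.* For $K\ge1$ let $\chi_K(t):=\min\{1,K\nu h(t/\tau)\}$ and $\zeta(t):=\min\{\chi_K(t),Nt\}$. Take $N\ge K$ so large that the two functions cross at a time $t_N\le K^{-3/4}\tau$ with $\chi_K(t_N)\le\sigma$. Then $\zeta$ is concave and Lipschitz, $\zeta\ge\min\{1,cKt\}$, and for large $K$ it first equals $1$ at a time $\theta\le C/K$. Until $K$ is fixed, the constants do not depend on it.

Define $\bar e=\psi_0\bar x$ by $\bar e(0)=e(0)$ and

$$\dot{\bar e}=(1-\zeta)z(0)\psi_1-\zeta(\psi_1-\varepsilon/2)\bar x .$$

Equivalently,

$$\psi_0\dot{\bar x}=(1-\zeta)\big(z(0)\psi_1-\dot\psi_0\bar x\big)-\zeta\big(\psi_1+\dot\psi_0-\varepsilon/2\big)\bar x .$$

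This linear equation has bounded coefficients, so $|\dot{\bar x}|\le C$. Let $K$ be large. If $x(0)\le1/2$, then $|\bar x|\le3/4$ on $[0,\theta]$. Otherwise $\bar x\ge1/4$ on $[0,\theta]$, and (3) and (5) give

$$-\dot{\bar x}\ge c\zeta-\nu-Ct .$$

On $[0,\theta)$ we have $\zeta\ge cKt$, and also $\zeta\ge\sqrt K\nu$ once $t\ge K^{-3/4}\tau$. So $c\zeta/2$ absorbs both negative terms, except for $\nu$ on $[0,K^{-3/4}\tau]$, whose integral is $K^{-3/4}d_0$. Fix such a $K$. In both cases,

$$1-|\bar x(t)|\ge c\Big(d_0+\int_0^t\zeta\Big)$$

on $[0,\theta]$. This extends to $[0,T]$, since $|\bar x(t)|\le|\bar x(\theta)|\exp(-c(t-\theta))$ for $t\ge\theta$. Now $\int_0^t\zeta\ge t\zeta(t)/2$ by concavity, $\zeta\ge\chi$ for $t\ge t_N$, and $t\chi\le d_0$ for $t\le t_N$. The bound on $\bar x$ follows. Moreover,

$$1-|\bar z|\ge(1-\zeta)\sigma+c\zeta\ge c\max\{\sigma,\zeta\}\ge c(\sigma+\chi).$$

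It remains to bound the cost. From $|\bar u|\le C(1+|\dot\zeta|)$ and

$$\int\dot\zeta^2\le\int\dot\chi_K^2\le K^2\nu a\int_0^\infty h'(s)^2ds$$

we get $\int\bar u^2\le C\nu a$. Next, $\int Z(\bar z)\le C\int_0^T\chi^{-1}\le C(1+1/a)\le C$. The integral of $W(\bar x)$ over $\{\chi<1\}$ is at most

$$C\tau d_0^{-\alpha}\int_0^\infty(1+sh(s))^{-\alpha}ds\le C\tau a^2=C\nu a .$$

On $\{\chi=1\}$ we have $W(\bar x)\le Ct^{-2}$, and $t\ge1/(\nu a)$ because $h(s)\le\sqrt s$. This part also contributes at most $C\nu a$. ∎

A minimizer of $J$ over all admissible errors, or its input, will be called a *free minimizer*.

**Lemma 5.** *A free minimizer exists. Every free minimizer satisfies*

$$J(e)+\int_0^T\Big((d_0+t\chi)|W'(x)|+(\sigma+\chi)|Z'(z)|\Big)dt\le C\nu a .\tag{8}$$

*Its input is Lipschitz, $u(T)=0$, and*

$$\dot u=\gamma\Big(\frac{Z'(z)}{\psi_1}+P+r\Big),\qquad P(t):=\int_t^T\frac{W'(x)}{\psi_0}\,ds,\qquad |r|\le C(|u|+\nu a).\tag{9}$$

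*Proof.* Let $e$ be admissible and let $\varphi\in W^{2,\infty}$ satisfy $\varphi(0)=\dot\varphi(0)=0$. Both $\varphi(t)$ and the first variation of $\eta(t)$ are integrals of $\dot\varphi$ over $[0,t]$ against bounded kernels. Differentiating $u=(\ddot e+\ddot y_{\rm ref}-p)/\gamma$ and using Fubini's theorem gives

$$J'(e)\varphi=\int_0^T\Big(\frac u\gamma\ddot\varphi+S\dot\varphi\Big)dt=\int_0^T\Big(\frac u\gamma+\int_t^TS\Big)\ddot\varphi\,dt,\tag{10}$$

where

$$S=\frac{Z'(z)}{\psi_1}+P-\frac u\gamma\,(p_{\dot y}+\gamma_{\dot y}u)+r_0,\qquad |r_0|\le C\int_0^T(1+u^2)\le CJ(e).$$

For $L\ge\|\ddot{\bar e}\|_\infty$, minimize $J$ under the additional constraint $|\ddot e|\le L$. A minimizing sequence has a subsequence along which $e,\dot e,\eta$ converge uniformly and $u$ converges weakly in $L^2$. By lower semicontinuity the limit has finite cost, hence is admissible, and is a minimizer.

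For this minimizer, $J(e)\le J(\bar e)$ and $J'(e)(\bar e-e)\ge0$. By (10),

$$\int_0^T\big(W'(x)(x-\bar x)+Z'(z)(z-\bar z)\big)dt\le C\big(J(e)+J(\bar e)\big)\le C\nu a .$$

Evaluating the tangent to the convex function $W$ at $x$ in the points $\bar x\pm(1-|\bar x|)/2$ gives

$$\tfrac12(1-|\bar x|)\,|W'(x)|\le W'(x)(x-\bar x)+CW(\bar x).$$

The same holds for $Z$. With Lemma 4 this proves (8) for $e$.

In particular, $\|S\|_{L^1}$ has a bound that depends on the data but not on $L$. So there is $L_1$, independent of $L$, such that $u/\gamma+\int_t^TS$ has the strict sign of $\ddot e$ on $E:=\{|\ddot e|>L_1\}$. The direction $\ddot\varphi=-\ddot e\,\mathbf 1_E$ is feasible, and (10) forces $E$ to be a null set. The minimal value is therefore the same for all large $L$, so it is the minimum over all admissible errors.

Every free minimizer solves the constrained problem for some $L$ and thus satisfies (8). It also satisfies $J'(e)=0$, that is, $u=-\gamma\int_t^TS$. Differentiate this identity, using $\frac{d}{dt}\gamma=\gamma_{\dot y}\gamma u+O(1)$. The terms $\gamma_{\dot y}u^2$ cancel, and (9) follows. ∎

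Lemma 5 has two consequences. First, if $M\ge\|u\|_\infty$ for some free minimizer, then (4) is solvable and all its solutions are free minimizers. Second, for each $\rho>0$ there is $C_\rho$ such that

$$d_0,\sigma\ge\rho\quad\Longrightarrow\quad \|u\|_\infty\le C_\rho\ \text{ and }\ |\dot u|\le C_\rho\text{ on }[0,1/C_\rho].\tag{11}$$

Indeed, (8) and (9) bound $\int|\dot u|$, and then $1-|z|\ge\rho/2$ on an initial interval of uniform length.

### 4.2 Optimal controls near the funnel boundaries

**Lemma 6.** *For all $\rho,L>0$ there is $\sigma_1>0$ such that $d_0\ge\rho$ and $\sigma\le\sigma_1$ imply $\operatorname{sgn}(z(0))\,u(0)\le-L$ for every free minimizer.*

*Proof.* Here the constants may depend on $\rho$. We treat $z(0)\ge3/4$, the other sign being analogous. By Lemma 5, $\int u^2$, $\|P\|_\infty$ and $\int|r|$ are bounded. Hence $|z(t)-z(0)|\le C\sqrt t$, and $z\ge1/2$ on an interval $[0,2t_1]$ of uniform length. Choose $t_2\in[t_1,2t_1]$ with $|u(t_2)|\le C$. Integrating (9) over $[0,t_2]$ gives

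$$u(0)\le C-c\int_0^{t_1}(\sigma+C\sqrt t)^{-2}dt,$$

which tends to $-\infty$ as $\sigma\to0$. ∎

At the boundary of the error funnel we need the precise size of the planned deceleration $\Lambda:=-g(0)u(0)$.

**Lemma 7.** *Consider a sequence of initial data with $d_0\to0$ and $v_0\ge-d_0$, together with free minimizers.*

*(a) $\liminf\Lambda/a>0$.*

*(b) If $\alpha<2$ and $v_0\to0$, then $\displaystyle\liminf\frac1a\Big(\Lambda-\frac{2v_0^2}{3d_0}\Big)\ge0$.*

*(c) If, in addition, $v_0/d_0^\beta\to\infty$ and $\inf\sigma>0$, then*

$$-\frac{g(0)u(\tau s)}{a}\to\frac23\Big(1-\frac s3\Big)\ \text{ uniformly on }[0,3],\qquad \frac{g(0)\|u\|_\infty}{a}\to\frac23 .$$

The profile in (c) is the classical minimum-energy braking arc of the Bryson–Denham problem (Bryson and Ho, 1975, Sec. 3.11). Part (b) says that, to leading order, the barrier never makes the initial braking weaker than on this arc.

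*Proof.* We have $a\to\infty$ and $\tau\to0$, and we may pass to subsequences freely.

*Step 1: basic estimates.* From (7), (8) and (9),

$$|P|\le\frac{Ca}\tau,\qquad \int_0^T|P|\le Ca,\qquad \int_0^T|r|\le C\nu a,\qquad \int_t^T|Z'(z)|\le Ca\max\Big\{1,\frac\tau t\Big\}^{2/3}.\tag{12}$$

Also $P\ge-C\nu a$, because $W'(x)<0$ is possible only for $t\ge c$, where $t\chi\ge c$.

By (3) and (5) there is $c_*>0$ such that $d\le c_*$ and $v\ge-c_*$ imply $z\ge-1+c$, and hence $Z'(z)\ge-C$. Fix $L\ge3$. On $[0,L\tau]$ we have $d\to0$ uniformly, and $\int_0^{L\tau}(\nu a+|u|)$ is bounded by (8). As long as $v\ge-c_*$, equation (9) therefore gives

$$u(t')-u(t)\ge c\int_t^{t'}P^+-o(a),\qquad 0\le t\le t'\le L\tau.\tag{13}$$

*Step 2: proof of (a).* Suppose $\Lambda^+=o(a)$. Then (13) gives $u\ge-o(a)$, and so $v\ge v_0^+-o(\nu)$. In particular, $v>-c_*$ persists on $[0,L\tau]$, and

$$0<d(\tau s)\le d_0\big(1-sv_0^+/\nu+o(1)\big),\qquad 0\le s\le L .$$

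Taking $s=3$ shows that eventually $v_0^+\le\nu/2$, so that $d_0^{-\alpha}\ge a^2/16$. On $[0,2\tau]$ we have $d\le2d_0$, and thus $W'(x)\ge ca^2/d_0=ca/\tau^2$. Hence $P\ge ca/\tau$ on $[0,\tau]$.

By (13), eventually $u\ge ca$ on $[\tau,L\tau]$, with $c$ independent of $L$. Integrating twice yields

$$d(L\tau)\le d_0\big(1-c(L-1)^2+o(1)\big).$$

This is negative for large $L$, a contradiction.

*Step 3: the limit problem.* Assume the hypotheses of (b), so that $\nu\to0$. Let $v_0/\nu\to V_0\in[0,1]$. If $V_0=0$, then (b) follows from (a), so let $V_0>0$. For the $j$-th member of the sequence define, at $t=\tau s$,

$$D_j:=\frac d{d_0},\qquad V_j:=\frac v\nu,\qquad A_j:=-\frac{g(0)u}a,\qquad \Pi_j:=\frac{g(0)^2\tau\psi_0P}a .$$

By (6), we may assume $g(0)^2(2d_0)^{-\alpha}a^{-2}\to\omega\in[0,\infty)$.

By (9) and (12), both $|A_j(s)|$ and the variation of $A_j$ beyond $s$ are at most $C\max\{1,s^{-2/3}\}$. On bounded $s$-intervals, $\Pi_j$ is bounded and has bounded variation, since $P$ decreases there. By the theorems of Arzelà–Ascoli and Helly, we may assume that $D_j\to D$ and $V_j\to V$ locally uniformly on $[0,\infty)$, and that $A_j\to A$ and $\Pi_j\to\Pi$ pointwise on $(0,\infty)$.

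On bounded $s$-intervals $v\to0$ uniformly, so $g/g(0)\to1$ and (13) applies. Therefore

$$D\ge0,\quad D(0)=1,\quad V(0)=V_0,\quad D'=-V,\quad V'=-A,\quad \Pi\ge0,$$

the function $A$ is non-increasing, and

$$\liminf A_j(0)\ge A(0+).\tag{14}$$

Since $D''=A$ and $D\ge0$, it follows that $A\ge0$ and $A(0+)>0$. Thus $V(s)<V_0$ for all $s>0$.

Next we show that the derivative funnel drops out of the limit. Let $s$ range over a compact subset of $(0,\infty)$, on which the constants may depend. By (5),

$$\psi_1(1-z)\ge\psi_0(0)(v_0-v)-C\tau\ge c\nu .$$

As $z\ge-1+c$, we obtain $Z(z)+|Z'(z)|\le C\nu^{-2}\le Ca$. Passing to the limit in (9) gives $A'=-\Pi$.

Consider $H:=W(x)+Z(z)+\psi_0Pv-u^2/2$. By (5) and (9),

$$|\dot H|\le C\big(|Z'(z)|+|P|+|ur|\big).$$

By (8), (9) and (12), $\int_0^T|H|\le Ca$ and $\int_0^T|ur|\le Ca^{3/2}$. Using (12) again, we get $H(\tau s)=O(a^{3/2})=o(a^2)$ for each $s>0$. Finally, $W(x)\sim(2d)^{-\alpha}$ and $W'(x)\sim\alpha(2d)^{-\alpha}/d$ as $d\to0$. Wherever $s>0$ and $D>0$, the limit thus satisfies

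$$A'=-\Pi,\qquad \Pi'=-\alpha\omega D^{-\alpha-1},\qquad \tfrac12A^2=\Pi V+\omega D^{-\alpha}.\tag{15}$$

*Step 4: proof of (b).* Let $s_1\in(0,\infty]$ be the first zero of $V$. Then $0<D\le1$ on $[0,s_1)$. We claim that $s_1$ is finite. If $\omega>0$, this follows from $\Pi'\le-\alpha\omega$ and $\Pi\ge0$. If $\omega=0$, then $\Pi$ is the positive constant $A(0+)^2/(2V_0)$, and it follows from $A\ge0$.

Put $Q:=3AD-2V^2$. By (15),

$$Q'=AV-3\Pi D,\qquad Q''=2\Pi V-A^2+3\alpha\omega D^{-\alpha}=(3\alpha-2)\,\omega D^{-\alpha}\ge0 .$$

At $s_1$ we have $Q\ge0$, and the left limit of $Q'$ is non-positive. Convexity gives $Q(0+)\ge0$, that is, $A(0+)\ge\frac23V_0^2$. Together with (14), this proves (b).

*Step 5: proof of (c).* Now $V_0=1$ and $\omega=0$. By (15), $A(s_1)=0$. Also $D(s_1)=0$, since otherwise $A$ would become negative after $s_1$. So $D$ is a cubic on $[0,s_1]$ with a triple zero at $s_1$. From $D(0)=1$ and $D'(0)=-1$ we get $D=(1-s/3)^3$ and $A=\frac23(1-s/3)$ on $[0,3]$.

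Since $\inf\sigma>0$, (8) and Step 1 give

$$\int_0^T\big(|Z'(z)|+|r|+P^-\big)=O(\nu a)=o(a).$$

Hence $A_j'$ is bounded on $[0,3]$ up to a term tending to zero in $L^1$, and the convergence is uniform there. Furthermore, $u$ is non-decreasing on all of $[0,T]$ up to an error $o(a)$. With $u(T)=0$ this gives $u(0)-o(a)\le u\le o(a)$, which proves the last assertion. ∎

### 4.3 The closed loop

From now on $x,z,d,v$ refer to the plant, and $a=(v^++d^\beta)^2/d$. While the errors are inside the funnels, BIBS confines $\xi$ to a compact set $\Xi$ that does not depend on $M$ or $\delta$. We use the lemmas with $\mathcal N=\pi(\Xi)$. For some constant $C_2$,

$$|\dot v-\tilde\gamma u/\psi_0|\le C_2,\qquad |\dot z-\tilde\gamma u/\psi_1|\le C_2,\qquad \tilde\gamma/\psi_0=\kappa g .\tag{16}$$

Note also that $\kappa_\alpha=3\beta/2$.

*Proof of Theorem 2(i).*

*Step 1: a lower bound for the deceleration.* By compactness, $\kappa\ge c$ on all states under consideration, and $\kappa\ge\kappa_1>\kappa_\alpha$ near $\mathcal T\times\Xi$. Choose $n>3/(2\kappa_1)$ with $n\beta<1$. There are $c_1,v_1>0$ and $d_1\in(0,1/2)$ such that, for $d\le d_1$ and $v\ge-d$, every free minimizer satisfies

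$$\kappa\Lambda\ge2c_1a,\qquad\text{and}\qquad \kappa\Lambda\ge\frac{v^2}{nd}+2c_1a\quad\text{if }v\le2v_1.\tag{17}$$

The first inequality is Lemma 7(a). For $\alpha<2$, the second follows by combining Lemma 7(b), with weight $3/(2n\kappa_1)<1$, and Lemma 7(a), with the remaining weight. For $\alpha=2$ it follows from (a) alone, because $v^2/d\le v^2a$. Decrease $d_1$ so that $c_1a\ge C_2+1$ for $d\le d_1$.

*Step 2: choice of the constants.* For $\rho\in(0,1)$ let

$$b(v):=\rho\Big(1+\frac{(v^+)^2}{nc_1\rho^{2\beta}}\Big)^{n/2}\exp\Big(\frac{(v^+)^2}{2c_1v_1^2}\Big).$$

On the bounded range of $\pm v$ we have $\rho\le b\le C\rho^{1-n\beta}$. Fix $\rho$ so small that $b<d_1/2$ and $b<\min_B(1-|x|)$ on this range.

Choose $L$ so that $\operatorname{sgn}(z)u\le1-L$ makes $|z|$ decrease by (16), and take $\sigma_1\le1/2$ from Lemma 6. Fix a positive $\sigma_*$ below both $\sigma_1/2$ and $\min_B(1-|z|)$. Put $\rho_0:=\min\{\rho,\sigma_*\}$ and let $M_0:=C_{\rho_0}$ as in (11).

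*Step 3: invariance.* We claim that, for $M\ge M_0$ and small $\delta$, every run satisfies

$$1-x>b(\dot x),\qquad 1+x>b(-\dot x),\qquad 1-|z|>\sigma_* .\tag{18}$$

This holds at $t^0$. As long as it holds, the OCPs are solvable, their solutions are free minimizers bounded by $M_0$, and the state is bounded. It thus suffices to exclude a first time $t^*$ at which (18) fails.

Up to $t^*$, by (11), the input and the state change by at most $C'\delta$ within each sampling interval. Here $C'$ is independent of $M$, $\delta$ and the run. Since $d\ge\rho$, we can choose $\delta_0$ so small that, whenever $d(t)\le d_1/2$ and $v(t)>0$, estimate (17) applies at the preceding sampling time and carries over to time $t$ with an error of at most $1$. By (16), at almost all such times,

$$-\dot v\ge c_1a,\qquad\text{and}\qquad -\dot v\ge\frac{v^2+nc_1\rho^{2\beta}}{nd}\quad\text{if }v\le v_1 .$$

For $v>0$,

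$$\frac{d}{dt}\log\frac{d}{b(v)}=-\frac vd-\dot v\Big(\frac{nv}{v^2+nc_1\rho^{2\beta}}+\frac v{c_1v_1^2}\Big).$$

If $v\le v_1$, the first term in the bracket compensates $-v/d$. If $v\ge v_1$, the second does, because $a\ge v_1^2/d$. For $v\le0$ the derivative equals $-v/d\ge0$. Hence $d/b(v)$ is non-decreasing while $d\le d_1/2$, and the first inequality in (18) cannot fail at $t^*$. By symmetry, neither can the second.

For small $\delta_0$, Lemma 6 applied at the preceding sampling time gives $\operatorname{sgn}(z)u\le1-L$ whenever $1-|z|\le\sigma_1/2$. Then $|z|$ decreases, so the third inequality cannot fail either. ∎

*Proof of Theorem 2(ii).* Here $\alpha<2$. Choose $n$ with $1/\beta<n<3/(2\kappa^0)$, so that $n>4$. For $\bar v>0$ consider the region

$$R:\qquad 0\le t-t^0\le\bar v,\quad \|\xi-\xi^0\|\le\bar v,\quad 0<v\le\bar v,\quad 0<d\le2v^n .$$

As $\bar v\to0$, uniformly on $R$,

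$$v/d^\beta\to\infty,\qquad z\to\dot\psi_0(t^0)/\psi_1(t^0)\in(-1,1),\qquad \kappa\to\kappa^0 .$$

So Lemma 7(c) applies, with $a\sim v^2/d$ and $\tau\sim d/v$.

Suppose a successful run is in $R$ at a sampling time $\hat t$, with values $\hat d,\hat v$. Let $I:=[\hat t,\hat t+2\hat d/\hat v]$, and let $u^\circ$ be any free minimizer at $\hat t$. Inputs bounded by $\|u^\circ\|_\infty$ change the state by $O(\hat v)$ on $I$. Since $\frac23\kappa^0<1/n$, Lemma 7(c) and (16) give the following for small $\bar v$.

1. As long as $|u|\le\|u^\circ\|_\infty$ on $I$, we have $|\dot v|\le\hat v^2/(n\hat d)$.
2. As long as $u=u^\circ$ on $I$, we also have $\dot v\le0$.

The bound in 1 cannot hold on all of $I$, since it would give $d\le\hat d(1-2+2/n)<0$ at the right endpoint. Consequently $M>\|u^\circ\|_\infty$, so the applied input is itself a free minimizer. For the same reason, $\delta<2\hat d/\hat v$.

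On $[\hat t,\hat t+\delta]$ we now have $0<v\le\hat v$. Integrating $\frac{d}{dt}v^2\ge2\hat v^2\dot d/(n\hat d)$ and using the concavity of $s\mapsto s^{2/n}$ gives

$$\frac{v^2}{\hat v^2}\ge1-\frac2n\Big(1-\frac d{\hat d}\Big)\ge\Big(\frac d{\hat d}\Big)^{2/n}.$$

Thus $d/v^n\le\hat d/\hat v^n$.

Start at $t^0$ with $\|\xi-\xi^0\|<\bar v/2$, $0<d<v^n$ and $v>0$ small. These conditions define a non-empty open subset of $\mathcal D_{t^0}$. By induction, a successful run satisfies $\dot d=-v\le-d^{1/n}$ as long as $t$ and $\xi$ obey the bounds of $R$. Then $d$ reaches zero within time $2v(t^0)^{n-1}$. If $v(t^0)$ is small enough, independently of $M$ and $\delta$, this happens before $t$ or $\xi$ can violate those bounds. This contradicts success. ∎

*Proof of Corollary 3.* The cost is strictly convex in $u$, so the free minimizer of Lemma 5 is unique.

Consider data converging to a point inside the funnels, with all horizons shifted to $[0,T]$. By (11), along a subsequence, the minimizers converge weakly in $L^2$ and uniformly near $0$. The optimal input for the limit data has finite cost for nearby data, and these costs converge. By lower semicontinuity, the weak limit is therefore that optimal input. Hence $\mu_\alpha$ is continuous, and closed-loop solutions exist.

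For $\alpha=2$ we have $\kappa_\alpha=0$. The proof of Theorem 2(i) then applies to every plant, with the current time in place of the preceding sampling time.

For $\alpha<2$ take the plant $\ddot y=\kappa u$ with $0<\kappa<\kappa_\alpha$. In the region $R$, Lemma 7(c) gives $0\le-\dot v\le v^2/(nd)$. So $v$ and $d/v^n$ are non-increasing, and $d$ reaches zero in finite time as above. ∎

**Remark.** The threshold has a simple informal explanation. During a fast approach, FMPC plans the deceleration $2v^2/(3d)$. The plant delivers $\kappa$ times this value, so $v$ is proportional to $d^{2\kappa/3}$. The barrier $W$ adds significant braking only once $v$ has dropped to order $d^{(2-\alpha)/4}$. Comparing the two exponents gives $\kappa_\alpha$. The exponents $2$ and $1$, for which the threshold vanishes, also appear in the controller $u=-k_0^2e-k_1\dot e$, $k_i=(\psi_i-|e^{(i)}|)^{-1}$, of Hackl et al. (2013).

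## 5. Example

Consider the mass-on-car system of Seifried and Blajer (2013), which is simulated in Dennstädt (2022). A car of mass $m_1$ at position $s_1$ carries a ramp with angle $\vartheta\in(0,\pi/2)$. A mass $m_2$ at position $s_2$ on the ramp is attached by a spring and a damper with constants $k_s,k_d>0$:

$$\begin{aligned}(m_1+m_2)\ddot s_1+m_2\cos\vartheta\,\ddot s_2&=u,\\ m_2\cos\vartheta\,\ddot s_1+m_2\ddot s_2+k_ss_2+k_d\dot s_2&=0,\end{aligned}\qquad y=s_1+s_2\cos\vartheta .$$

In the coordinates $(s_2,\ \dot s_2+\dot y\cos\vartheta/\sin^2\vartheta)$ the internal dynamics are linear and exponentially stable. The high-frequency gain is $\sin^2\vartheta/(m_1+m_2\sin^2\vartheta)$.

As in that paper, take the model parameters $m_1=4$, $m_2=1$, $\vartheta=\pi/4$, together with

$$y_{\rm ref}(t)=\cos t,\qquad \psi_0(t)=3\exp(-2t)+0.1,\qquad \psi_1(t)=6\exp(-t)+0.1 .$$

Let the true car have mass $\tilde m_1$ and arbitrary positive spring and damper constants. Then $\kappa=9/(2\tilde m_1+1)$.

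By Theorem 2, the original stage cost achieves the control objective for all $\tilde m_1<11.5$, given a large enough $M$ and a small enough $\delta$. For $\tilde m_1>11.5$ it fails from an open set of initial values, whatever $M$ and $\delta$ are. The classical bound $\kappa>1/2$ would correspond to $\tilde m_1<8.5$. With $\alpha=3/2$ the critical mass is $23.5$, and with $\alpha=2$ there is none.

## 6. Conclusion

For scalar systems with relative degree two and BIBS internal dynamics, FMPC with a derivative funnel and a positive input weight is robust without a second controller. With a large input bound and a small time shift, it tolerates any drift and any bounded disturbance as long as the gain ratio exceeds $3(2-\alpha)/8$, and this constant is sharp.

We have not decided the case of equality, nor treated $\lambda_u=0$ or multivariable systems. Explicit values of $M_0$ and $\delta_0$ also remain to be found.
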